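\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\poly}{{\rm poly}}
\newcommand{\E}{{\bf E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}

\title{Learning Uniform Hypergraphs Deterministically in Few Rounds:\\
The Exact Exponent, in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic algorithms that learn an $r$-uniform hypergraph with $n$ vertices and at most $m$ edges in $R$ rounds of edge-detecting queries. Abasi and Bshouty found the number of queries, up to a factor $\log m$, for graphs and two rounds. Two problems remained: \emph{(i)} what happens with more rounds or larger edges, and \emph{(ii)} what can be achieved in polynomial time.

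For the first problem we give an explicit exponent $\tau$ such that, for all fixed $r,R$ and all $n,m$, the optimal number of queries is $m^{1+\tau}\log n$ up to a factor $O(\log m)$. For example, when $r=3$ and $n\ge m^2$, one, two, three and four rounds give $1+\tau=4$, $9/4$, $3/2$ and $15/11$.

For the second problem we give a deterministic polynomial time algorithm that asks $m^{1+\tau+o(1)}\log n$ queries. So the optimal exponent is attained efficiently for every edge size and every number of rounds. For graphs this means $m^{2+o(1)}\log n$ queries in two rounds and $m^{4/3+o(1)}\log n$ in three, where the previous algorithm asked $m^{2+\epsilon}\log n$ queries in five rounds.

Finally, when $n$ is a large fixed power of $m$, we show that two-round deterministic and Las Vegas learning of graphs both take $\Theta(m^2\log^{1/3}m)$ queries.
\end{abstract}

\noindent{\bf Keywords:} Hypergraph Learning, Group Testing, Edge-Detecting Queries, Deterministic Algorithm, Extractors.

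\section{Introduction}
Let $G=(V,E)$ be a hidden hypergraph on $n$ known vertices that has at most $m$ edges, each of size exactly $r$. An edge-detecting query names a set $Q\subseteq V$, and its answer tells whether $Q$ contains an edge. The learner knows $m$ and has to find $E$. In the applications to chemistry and genome sequencing a query is an experiment \cite{ABKRS04,AC08}. Experiments are slow but can be run in parallel, so they are performed in a small number $R$ of rounds.

The two extremes have been studied extensively. One deterministic round is governed by cover-free families. For fixed $r$ and large $n$ it takes $m^{r+1}\log n$ queries, up to a factor $\log m$ \cite{SWZ00,ABM15}. Far fewer queries suffice when the target is random \cite{LFS19,ART25,Ta26}. With unlimited adaptivity, Angluin and Chen learn graphs deterministically with $O(m\log n)$ queries \cite{AC08}. They also give a randomized algorithm for uniform hypergraphs with $m\,\poly(\log n)$ queries and $O(\log^2m)$ rounds \cite{AC06}. The deterministic adaptive algorithm of Abasi, Bshouty and Mazzawi, which also allows smaller edges, asks $O(m^{r/2+3/2}+m\log n)$ queries \cite{ABM14}. For the different task of finding a single edge of a graph, the deterministic trade-off between rounds and queries is given in \cite{KN22}.

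The work closest to ours is that of Abasi and Bshouty \cite{AB18} on graphs. They show nonconstructively that two deterministic rounds and $O(m^2\log n)$ queries suffice, and that $\Omega(m^2\log n/\log m)$ queries are needed. In polynomial time they obtain $O(m^{2+\epsilon}\log n)$ queries with five rounds. Their table leaves open the polynomial time complexity of two rounds, all the entries for three deterministic rounds, and the lower bound for two Las Vegas rounds. They also ask whether a constant number of deterministic rounds can achieve $O(m\log n)$ queries.

We find the exponent for all $r$, $R$, $n$ and $m$. Put $\nu=\log n/\log m$. Given a real $t\ge0$ and integers $b_1,\ldots,b_{R-1}\in\{1,\ldots,r\}$, let
$$b_0=r,\qquad x_0=1/r,\qquad x_{j+1}=x_j+t/b_j .$$
We define $\tau=\tau(r,R,\nu)$ as the largest $t$ for which some choice of $b_1,\ldots,b_{R-1}$ satisfies
\begin{equation}\label{adm}
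b_jx_j\le 1\quad(1\le j\le R-1),\qquad x_R\le 1+\frac1{b_{R-1}},\qquad x_R\le\nu .
\end{equation}
When $n\ge m^2$ the last inequality is redundant, and $\tau$ is a positive rational number that depends only on $r$ and $R$.

\begin{theorem}\label{MAIN}
Fix $r\ge2$ and $R\ge1$. For all $n$ and $2\le m\le\binom nr$, there is a deterministic $R$-round algorithm that learns $r$-uniform hypergraphs with at most $m$ edges with $O(m^{1+\tau}\log n)$ queries.

Every such algorithm asks $\Omega(m^{1+\tau}\log n/\log m)$ queries.
\end{theorem}

\begin{theorem}\label{POLY}
In the same setting, there is a deterministic $R$-round algorithm that runs in time $\poly(n)$ and asks $m^{1+\tau+o(1)}\log n$ queries.
\end{theorem}

The factor $m^{o(1)}$ is $2^{O(\sqrt{\log m\log\log m})}$. For $n\ge m^2$ the exponent $1+\tau$ is asymptotic to $r^{1/R}$ when $r$ grows. When $R$ grows it equals $1+(H_r-1)/(R+O(1))$, where $H_r$ is the $r$th harmonic number. In particular, a second round takes roughly the square root of the exponent, but no constant number of rounds achieves $O(m\log n)$ queries.

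Our last result shows that neither of the bounds in Theorem~\ref{MAIN} is tight in general. It also improves the Las Vegas lower bound $\Omega(m^{4/3}(\log n/\log m)^{1/3})$ of \cite{AB18}.

\begin{theorem}\label{TWO}
Let $n\ge m^{24}$. Every two-round Las Vegas algorithm that learns graphs with at most $m$ edges asks $\Omega(m^2\log n/\log^{2/3}m)$ expected queries on some target.

If also $n\le m^{O(1)}$, then the two-round deterministic and Las Vegas query complexities are both $\Theta(m^2\log^{1/3}m)$.
\end{theorem}

The two tables below illustrate the theorems.

\subsection{Results For Hypergraphs}
The entries are the values of $1+\tau$ for $n\ge m^2$. Each is both a lower bound and a polynomial time upper bound on the exponent.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
\hline
 & One Round & Two Rounds & Three Rounds & Four Rounds & Five Rounds\\
\hline\hline
$r=2$ & $3$ & $2$ & $4/3$ & $6/5$ & $8/7$\\
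$r=3$ & $4$ & $9/4$ & $3/2$ & $15/11$ & $21/17$\\
$r=4$ & $5$ & $12/5$ & $2$ & $10/7$ & $4/3$\\
$r=5$ & $6$ & $5/2$ & $35/17$ & $25/16$ & $85/61$\\
\hline
\end{tabular}
\end{center}

\subsection{Results For Graphs}
Here $n\ge m^{24}$, and every entry is to be multiplied by $\log n$.
\begin{center}
\begin{tabular}{l|c|c|c|c}
\hline
Deterministic & Lower Bound & Upper Bound & Poly. Time & Poly. Time in \cite{AB18}\\
\hline\hline
Two Rounds & $m^2/\log^{2/3}m$ & $m^2$ & $m^{2+o(1)}$ & $m^3$ (one round)\\
Three Rounds & $m^{4/3}/\log m$ & $m^{4/3}$ & $m^{4/3+o(1)}$ & $m^3$ (one round)\\
Five Rounds & $m^{8/7}/\log m$ & $m^{8/7}$ & $m^{8/7+o(1)}$ & $m^{2+\epsilon}$\\
\hline
\end{tabular}
\end{center}

\section{Definitions and Preliminary Results}
We write $[k]=\{1,\ldots,k\}$, and a {\it $k$-set} is a set of size $k$. Logarithms are to base $2$. Hidden constants may depend on $r$ and $R$. A query $Q$ is answered ``YES'' if it contains an edge and ``NO'' otherwise. The queries of a round may depend only on the answers in the earlier rounds. They form a list, and repeated queries are counted with multiplicity. A {\it Las Vegas} algorithm with $R$ rounds is a distribution over correct deterministic algorithms with $R$ rounds.

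\subsection{Preliminary Results for the Exponent}
Since $\nu\ge1/r$, the value $t=0$ satisfies (\ref{adm}). With $S_j=\sum_{i<j}1/b_i$ we have $x_j=1/r+tS_j$. Hence
\begin{equation}\label{formula}
\tau=\max_{b_1,\ldots,b_{R-1}\in[r]}\ \min\left\{\min_{1\le j<R}\frac{1/b_j-1/r}{S_j},\ \frac{1+1/b_{R-1}-1/r}{S_R},\ \frac{\nu-1/r}{S_R}\right\}.
\end{equation}
It follows that multiplying $m$ by a constant changes $\tau\log m$ by $O(1)$, and so changes $m^{1+\tau}$ by a constant factor. We will also use that the middle inequality in (\ref{adm}) is equivalent to
\begin{equation}\label{last}
t\le 1+b_{R-1}(1-x_{R-1}).
\end{equation}

\begin{lem}\label{expo}
\begin{enumerate}
\item If some choice of the $b_j$ satisfies (\ref{adm}) for a given $t$, then so does the greedy choice $b_j=\lfloor1/x_j\rfloor$.
\item For $t=\tau$, no choice of the $b_j$ makes all the inequalities in (\ref{adm}) strict.
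\item $\tau(1+\tau)^{R-1}\le r$. In particular $\tau\le r$.
\item Let $\nu\ge2$. For fixed $R$ and $r\to\infty$ we have $\tau=(1+o(1))r^{1/R}$. For fixed $r$ and $R\to\infty$ we have $\tau=(H_r-1)/(R+O(1))$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $b'_j,x'_j$ satisfy (\ref{adm}) and let $b_j,x_j$ be greedy. By induction, $1/r\le x_j\le x_j'$ and $r\ge b_j\ge b'_j$. Together with (\ref{last}) this gives {\it 1}. If all the inequalities were strict we could increase $t$, which gives {\it 2}.

If (\ref{adm}) holds then $x_{j+1}\ge(1+t)x_j$, and (\ref{last}) gives $t\le1/x_{R-1}$. This proves {\it 3}, and the upper bound $\tau\le r^{1/R}$. For $t=(1-\epsilon)r^{1/R}$ and $r\to\infty$, the greedy choice has $x_j=(1+o(1))t^j/r$ for $j\le R$. So $x_R<1$ and (\ref{adm}) holds.

Now fix $r$. By {\it 3}, $\tau\to0$ as $R\to\infty$. For $t\le1$ the greedy choice satisfies (\ref{adm}) exactly when $x_1,\ldots,x_{R-1}\le1$. For $b\in[r-1]$, it crosses the interval $(1/(b+1),1/b]$ with steps of length $t/b$, and so in $1/((b+1)t)+O(1)$ steps. Hence it passes $1$ after $(H_r-1)/t+O(1)$ steps. This completes {\it 4}.
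\end{proof}

\subsection{Preliminary Results for Covers}
An $r$-set is a {\it candidate} if it is not contained in any query that has been answered ``NO''. Every edge is a candidate. For $|T|\le r$ put $b(T)=r-|T|$. A family $\cT$ of sets of size at most $r$ is a {\it cover} if every candidate contains a member of $\cT$. For an integer $D\ge1$, its {\it $D$-weight} is
$$w_D(\cT)=\sum_{T\in\cT}D^{b(T)} .$$
A family $F$ of $r$-sets is {\it $D$-spread} if every set $T$ with $|T|\le r$ lies in at most $D^{b(T)}$ members of $F$. In particular $|F|\le D^r$. These notions are adapted from the small families and spread measures of Talagrand \cite{T10}.

\begin{lem}\label{dual}
If every $D$-spread family of candidates has at most $s$ members, then a cover of $D$-weight at most $2^rs$ can be found in polynomial time.
\end{lem}
\begin{proof}
Greedily build a maximal $D$-spread family $F$ of candidates. Let $\cT$ consist of the sets $T$ that lie in exactly $D^{b(T)}$ members of $F$. Then $F\subseteq\cT$, and by maximality every other candidate contains a member of $\cT$. The weight of $\cT$ counts the pairs $T\subseteq f$ with $T\in\cT$ and $f\in F$. So it is at most $2^r|F|$.
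\end{proof}

\begin{lem}\label{reduce}
Any cover can be changed in polynomial time, without increasing its $D$-weight, into a cover $\cT$ such that
\begin{equation}\label{red}
\sum_{T\in\cT}D^{-|T\setminus e|}\le2^r\quad\mbox{for every $r$-set $e$.}
\end{equation}
\end{lem}
\begin{proof}
While some $A$ has $\sum_{T\supseteq A}D^{b(T)}>D^{b(A)}$, replace all the members that contain $A$ by $A$. This decreases both the weight and the number of members. At the end, for each $A\subseteq e$, the members with $T\cap e=A$ contribute at most $\sum_{T\supseteq A}D^{b(T)-b(A)}\le1$ to (\ref{red}).
\end{proof}

The last round will use cover-free families.

\begin{lem}\label{cff}
For $0\le b\le r$ one can construct in polynomial time a family $\cF_b$ of $O(m^{b+1}\log n)$ subsets of $V$ with the following property. For every $b$-set $f$ and every set $W$ of at most $m$ vertices outside $f$, some member contains $f$ and is disjoint from $W$. For $b=1$ and $n\le m^{O(1)}$, $O(m^2)$ subsets suffice.
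\end{lem}
\begin{proof}
Take $\cF_0=\{\emptyset\}$. For $b\ge1$, Porat and Rothschild \cite{PR11} construct in polynomial time $n$ words of length $O(m\log n)$ over $O(m)$ symbols, any two of which agree in at most a $1/(bm+1)$ fraction of the coordinates. Assign them to the vertices. In some coordinate, no vertex of $f$ agrees with a vertex of $W$. So it is enough to take, for each coordinate and each set of at most $b$ symbols, the vertices that have one of these symbols there. The last statement is the Reed--Solomon construction of Kautz and Singleton \cite{KS64}.
\end{proof}

\section{Upper Bound for $R$-Round Deterministic Algorithm}
In this section we derive the upper bounds from one lemma, which describes a single round. When $m$ is bounded, the queries $\cF_r$ already suffice (see the last round below). So we assume that $m$ is large.

\begin{lem}\label{round}
Let $1\le D\le m^{r+2}$ be an integer and let $\cT$ be a cover. There is a round of at most $\Lambda\, w_D(\cT)\log n$ queries after which the learner can find a cover of $D$-weight at most $\Lambda m$. This holds
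\begin{enumerate}
\item with $\Lambda=O(1)$, and
\item with $\Lambda=2^{O(\sqrt{\log m\log\log m})}$ and running time $\poly(n)$.
\end{enumerate}
\end{lem}

In both parts we first apply Lemma~\ref{reduce}, so that (\ref{red}) holds. We then find queries with the following two properties, for some $L_1,L_2>0$.
\begin{itemize}
\item[(A)] Every $r$-set is contained in at most $L_1$ queries.
\item[(B)] For every $D$-spread family $F$ of candidates, at least $L_2|F|$ queries contain a member of $F$.
\end{itemize}
By (A), at most $mL_1$ answers are ``YES''. If all the members of $F$ are still candidates after the round, then all the queries counted in (B) were answered ``YES''. So $|F|\le mL_1/L_2$, and Lemma~\ref{dual} gives a cover of $D$-weight at most $2^rmL_1/L_2$.

\subsection{Nonconstructive Choice of One Round}
The queries fix a small set and add random vertices to it, as in \cite{AC06}. As in the two-round algorithm of \cite{AB18}, a union bound makes one choice work for all targets.

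\begin{proof}[Proof of Lemma~\ref{round}, part 1]
Let $L=\lceil2^{r+3}(r+2)\ln n\rceil$. For each $T\in\cT$ take $LD^{b(T)}$ independent queries $T\cup Q$, where $Q$ contains each vertex independently with probability $1/D$.

For an $r$-set $e$ we have $|e\setminus T|=b(T)+|T\setminus e|$. By (\ref{red}), the expected number of queries that contain $e$ is at most $2^rL$. By the Chernoff bound, the number exceeds $L_1=2^{r+1}L$ with probability at most $n^{-r-2}$.

Let $F$ be a $D$-spread family of candidates. Partition it into families $F_T$, $T\in\cT$, where the members of $F_T$ contain $T$. Let $X$ be the number of members of $F_T$ that lie in one query $T\cup Q$. Then $\E[X]=|F_T|D^{-b(T)}$ and
$$\E[X^2]=\sum_{f\in F_T}D^{-b(T)}\sum_{f'\in F_T}D^{-|f'\setminus f|}\le2^r\E[X].$$
Indeed, for each $A\subseteq f$, at most $D^{b(A)}$ members $f'$ have $f'\cap f=A$, and each contributes $D^{-b(A)}$. Hence $\Pr[X>0]\ge\E[X]^2/\E[X^2]\ge2^{-r}\E[X]$ for nonempty $F_T$. So the expected number of queries that contain a member of $F$ is at least $2^{-r}L|F|$. Put $L_2=2^{-r-1}L$. The number is below $L_2|F|$ with probability at most $\exp(-2^{-r}L|F|/8)\le n^{-(r+2)|F|}$.

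There are at most $n^{rs}$ families of size $s$. Therefore (A) or (B) fails with probability at most $n^{-2}+\sum_{s\ge1}n^{-2s}<1$.
\end{proof}

Part 2 is proved in Section~\ref{explicit}.

\subsection{The Algorithm}
Let $b_0=r$, $x_0=1/r$ and $x_{j+1}=x_j+\tau/b_j$. For $j\ge1$ let $b_j$ be the largest integer with $b_jx_j<1$. The sequence stops if $b_j=0$. Put $D_j=\lceil2\Lambda m^{x_j}\rceil$, where we may assume $\Lambda\ge1$. Since $x_j\le1+\tau\le r+1$, we have $D_j\le m^{r+2}$.

\begin{center}
\fbox{\begin{minipage}{32em}
\begin{tabbing}
xxx\=xxxx\=\kill
\>\underline{\bf Learn}\\
1.\>$\cT_0\gets\{\emptyset\}$.\\
2.\>For $j=1,\ldots,R-1$\\
3.\>\>Apply Lemma~\ref{round} to $\cT_{j-1}$ and $D_j$. Call the new cover $\cT_j$.\\
4.\>\>If $b_j=0$ then query every candidate and go to 7.\\
5.\>If $x_R\ge\nu$ then query every candidate.\\
6.\>Otherwise query $T\cup Q$ for all $T\in\cT_{R-1}$ and $Q\in\cF_{b(T)}$.\\
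7.\>Output the candidates.
\end{tabbing}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{POLY} and of the upper bound in Theorem~\ref{MAIN}]
The algorithm has at most $R$ rounds. It is clearly correct if it queries every candidate. For step 6, let $e$ be a candidate that is not an edge, and let $T\in\cT_{R-1}$ lie in $e$. Every edge has a vertex outside $e$. Let $W$ consist of one such vertex from each edge. Some $Q\in\cF_{b(T)}$ contains $e\setminus T$ and misses $W$. Then $T\cup Q$ contains $e$ and is answered ``NO''.

We now count the queries. For $j\ge1$ we have $w_{D_j}(\cT_j)\le\Lambda m$. A member with $b(T)x_j\ge1$ would have weight at least $2\Lambda m$. So $b(T)\le b_j$ for all $T\in\cT_j$. This also holds for $j=0$, where $w_{D_0}(\cT_0)=O(\Lambda^rm)$. If $b_j=0$, there are at most $\Lambda m$ candidates. Otherwise
$$w_{D_{j+1}}(\cT_j)\le\left(D_{j+1}/D_j\right)^{b_j}w_{D_j}(\cT_j)=O(\Lambda^rm^{1+\tau}).$$
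Thus step 3 asks $O(\Lambda^{r+1}m^{1+\tau}\log n)$ queries. In step 5 we have $D_R\ge n$, so the number of candidates is at most $\sum_Tn^{b(T)}\le w_{D_R}(\cT_{R-1})$.

In step 6 we have $x_R<\nu$, and $b_jx_j<1$ for $1\le j<R$. Write $b=b_{R-1}$ and $x=x_{R-1}<1$. By part 2 of Lemma~\ref{expo} and (\ref{last}), $\tau\ge1+b(1-x)$. Therefore
$$\sum_{T\in\cT_{R-1}}m^{b(T)+1}\le m^{1+b(1-x)}\,w_{D_{R-1}}(\cT_{R-1})=O(\Lambda^rm^{1+\tau}).$$
The total is $O(\Lambda^{r+1}m^{1+\tau}\log n)$ queries. The two values of $\Lambda$ give the two claims.
\end{proof}

\subsection{Two-Round Learning for Bounded Degree}
The graphs that arise in genome sequencing are matchings \cite{ABKRS04}. For them, two rounds are nearly as good as any number.

\begin{corollary}
Graphs with at most $m$ edges and maximum degree $\Delta=O(1)$ can be learned deterministically in two rounds with $O(m\log n)$ queries, and in polynomial time with $m^{1+o(1)}\log n$ queries.
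\end{corollary}
\begin{proof}
Apply Lemma~\ref{round} to $\{\emptyset\}$ and $D=\lceil2\Lambda\sqrt m\rceil$. The new cover consists of a set $X$ of at most $\sqrt m$ vertices and a graph $H$ with at most $\Lambda m$ edges. Greedy colouring of $H$ partitions $V\setminus X$ into $O(\sqrt{\Lambda m})$ classes, which are independent in $G$. In the second round, query the edges of $H$ and the pairs in $X$. Also, for each $v\in X$ and each class $I$, query $\{v\}\cup(Q\cap I)$ for the $O(\log n)$ sets $Q$ given by Lemma~\ref{cff} with $b=1$ and $\Delta$ in place of $m$. These queries reveal the neighbours of $v$ in $I$.
\end{proof}

\section{Polynomial Time Construction}\label{explicit}
In this section we prove part 2 of Lemma~\ref{round}.

It is natural to hash the vertices with an extractor and to query unions of buckets. This fails property (A), because an edge inside one bucket lies in every query that uses the bucket. We therefore build each query along a path in a tree, with few buckets in each step, and we relabel the vertices separately at every node. Property (B) will hold for \emph{every} choice of the relabellings. Property (A) consists of only $\binom nr$ constraints, so the relabellings can be chosen to satisfy it.

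\subsection{Three Tools}
We use two results of Guruswami, Umans and Vadhan. The first is their expander with the parameter $h=2$, and the second is their extractor.

\begin{lem}[\cite{GUV09}]\label{guv}
The following maps can be computed in polynomial time.
\begin{enumerate}
\item For a power of two $q$ and integers $a,\kappa\ge1$, maps $\Gamma_y:\mathbb F_q^a\to\mathbb F_q^\kappa$, $y\in\mathbb F_q$, such that $\sum_y|\Gamma_y(W)|\ge(q-(a-1)\kappa)|W|$ whenever $|W|\le2^\kappa$.
\item For a constant $\eta>0$ and a power of two $B$ with $B^2\le2^\lambda$, a map ${\rm Ext}:\{0,1\}^\lambda\times[\sigma]\to[B]$ with $\sigma=\lambda^{O(1)}$ and the following property. If $X$ takes each value with probability at most $B^{-2}$, and $s$ is uniform and independent of $X$, then ${\rm Ext}(X,s)$ is within statistical distance $\eta$ of uniform.
\end{enumerate}
\end{lem}

The first tool shortens the names of the vertices. It is what keeps the number of queries linear in $\log n$.

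\begin{lem}\label{labels}
One can construct in polynomial time maps $c_1,\ldots,c_N:V\to[u]$, where $\log n\le N=O(\log^4m\log n)$, $u\le n$ and $\log u=O(\log^2m)$, with the following property. Every family $F$ of at most $m^{r(r+2)}$ $r$-sets has subfamilies $F_1,\ldots,F_N$ such that $c_t$ is injective on the vertices of $F_t$ and $\sum_t|F_t|\ge N|F|/2$.
\end{lem}
\begin{proof}
Let $K=rm^{r(r+2)}$, $\kappa=\lceil\log K\rceil$ and $\epsilon=1/(6r)$. Say that a list of maps has {\it loss} $\epsilon$ if every set $W$ of size at most $K$ has average image size at least $(1-\epsilon)|W|$. When two lists are composed in all possible ways, their losses add.

For strings of length $\lambda$, let $q$ be the least power of two with $q\log q\ge\lambda\kappa/\epsilon$, and let $a=\lceil\lambda/\log q\rceil$. Lemma~\ref{guv} gives $q$ maps of loss $\epsilon$ into strings of length $\lambda'=\kappa\log q=O(\kappa\log(\kappa\lambda))$. Here $q\lambda'=O(\kappa^2\lambda)$. Do this twice, starting from $\lambda=\lceil\log n\rceil$. We get $N'$ maps of loss $2\epsilon$ into strings of length $\lambda''$, where
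$$N'\lambda''=O(\kappa^4\lambda),\qquad \lambda''=O(\kappa(\log\kappa+\log\log\lambda)).$$
If $K\ge\log\lambda$ then $\lambda''=O(\kappa^2)$, and we keep this list.

Otherwise $2^{\lambda''}=\lambda^{o(1)}$. Take $M=\lambda''+2$ random maps from $\{0,1\}^{\lambda''}$ to a set of size $4^{1/\epsilon}K$. For a set of size $w\le K$, the probability that the image sizes fall short by at least $\epsilon Mw$ in total is at most $2^{Mw}(4^{-1/\epsilon})^{\epsilon Mw}=2^{-Mw}$. There are at most $2^{\lambda''w}$ such sets, so some list has loss $\epsilon$. Exhaustive search finds it in time $2^{\lambda^{o(1)}}\le\poly(n)$, and we compose with it.

In both cases we have $O(\kappa^4\log n)$ maps of loss $3\epsilon$ with $2^{O(\kappa^2)}$ values. Rename the values of each map so that $u\le n$, and repeat the list if $N<\log n$.

Given $F$, order its vertices by non-increasing degree. There are at most $K$ of them. A vertex is {\it lost} for $t$ if an earlier vertex has the same value under $c_t$. In every prefix, the fraction of lost vertices is at most $3\epsilon$ on average over $t$. Summation by parts shows that the average total degree of the lost vertices is at most $3\epsilon\cdot r|F|=|F|/2$. Let $F_t$ consist of the members that have no lost vertex.
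\end{proof}

We now fix the parameters
$$B=2^{\lceil\sqrt{\log m\log\log m}\,\rceil},\qquad\eta=2^{-r-2}.$$
Let $Z$ be the smallest field of characteristic two with $|Z|\ge(uB^r)^2$. Then $|Z|\le\poly(n)$ and $\log|Z|=O(\log^2m)$. The second tool divides a weight function nearly evenly among buckets.

\begin{lem}\label{buckets}
One can construct in polynomial time $\sigma=(\log m)^{O(1)}$ maps $h_s:Z\to[2B]$ with the following properties.
\begin{enumerate}
\item Every bucket $h_s^{-1}(y)$ has at most $|Z|/B$ elements.
\item Let $w:Z\to[0,W/B^3]$ have total weight $w(Z)\le W$. Call a bucket {\rm overloaded} if its weight exceeds $\sigma W/(\eta B)$. On average over $s$, the overloaded buckets of $h_s$ have total weight at most $2\eta\,w(Z)$.
\end{enumerate}
\end{lem}
\begin{proof}
We first prove {\it 2} for the maps ${\rm Ext}(\cdot,s)$. If $w(Z)\le W/B$, no bucket is overloaded. Otherwise the distribution $X=w/w(Z)$ gives each point probability at most $B^{-2}$. For each $s$, at most $\eta B/\sigma$ values are overloaded. So the set $Y$ of values that are overloaded for some $s$ has size at most $\eta B$, and $\Pr[{\rm Ext}(X,s)\in Y]\le2\eta$.

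Now cut each bucket into as few pieces of size at most $|Z|/B$ as possible. This gives at most $2B$ pieces for each $s$, and it preserves {\it 2}.
\end{proof}

The third tool is the method of conditional expectations \cite{R88}.

\begin{lem}\label{select}
Let $z_1,z_2,\ldots$ be finitely many independent random vectors in $[0,W]^M$, each uniform on a given list of rational vectors. Suppose that every coordinate of $\sum_\alpha z_\alpha$ has expectation at most $\mu$. In time polynomial in the size of the input, one can choose a vector from each list so that every coordinate of the sum is at most $2\mu+W\log M$.
\end{lem}
\begin{proof}
The expectation of $\sum_{i\in[M]}\prod_\alpha(1+z_\alpha(i)/W)$ is at most $M\exp(\mu/W)$. Fix the vectors one at a time without increasing its conditional expectation. Then use $2^x\le1+x$ for $x\in[0,1]$.
\end{proof}

\subsection{The Queries}
A {\it relabelling} for $t\in[N]$ is a map $\pi:V\to Z$ of the form
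$$\pi(v)=\phi(c_t(v),g(v)).$$
Here $g:V\to[B^r]$ belongs to an $r$-wise independent family, and $\phi:[u]\times[B^r]\to Z$ is an \emph{injective} member of an $r$-wise independent family. We use the usual families of polynomials of degree less than $r$ over fields of characteristic two. So there are $\poly(n)$ pairs $(g,\phi)$.

Every relabelling separates any two vertices that $c_t$ separates. Also, for a uniform pair $(g,\phi)$, a set $S\subseteq V$ with $|S|\le r$, and a set $Y\subseteq Z$ with $|Y|\le r|Z|/B$,
\begin{equation}\label{relabel}
\Pr[\pi(S)\subseteq Y]\le r^2B^{-r}+2(r/B)^{|S|}=O(B^{-|S|}).
\end{equation}
The first term bounds the probability that $g$ is not injective on $S$. The factor $2$ accounts for the restriction to injective $\phi$. By the choice of $Z$, these form at least half of their family.

Let $k\ge1$ be the least integer with $B^{k+2}\ge D$. For each $T\in\cT$ and $t\in[N]$ we build a tree of depth $k$. Write $b=b(T)$.

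\begin{center}
\fbox{\begin{minipage}{34em}
\begin{tabbing}
xxx\=xxxx\=\kill
\>\underline{{\bf Tree}$(T,t)$}\\
1.\>Each node $\alpha$ has a set $V_\alpha\subseteq V$. The set of the root is $V$.\\
2.\>Each internal node $\alpha$ has its own relabelling $\pi_\alpha$ for $t$.\\
3.\>It has one child for each $(s_1,y_1,\ldots,s_b,y_b)\in([\sigma]\times[2B])^b$, with the set\\
\>\>$\{v\in V_\alpha\ :\ h_{s_i}(\pi_\alpha(v))=y_i\mbox{ for some }i\in[b]\}$.\\
4.\>Each leaf $\alpha$ gives the query $T\cup V_\alpha$.
\end{tabbing}
\end{minipage}}
\end{center}

For $b=0$ the tree is a path and its query is $T$. Put $J=(2\sigma)^kB$. Since $k=O(\log m/\log B)$, we have $J=2^{O(\sqrt{\log m\log\log m})}$. Since $B^k\le BD$, the number of queries is
$$N\sum_{T\in\cT}(2\sigma B)^{kb(T)}\le NJ^rw_D(\cT)\le J^{O(1)}w_D(\cT)\log n .$$

\begin{fact}\label{FA}
The relabellings can be chosen in polynomial time so that (A) holds with $L_1=NJ^{O(1)}$.
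\end{fact}
\begin{proof}
Let $T_\alpha$ be the member of $\cT$ whose tree contains $\alpha$. For an $r$-set $e$, the {\it value} of a node $\alpha$ of depth $i$ is $B^{-(k+2-i)|T_\alpha\setminus e|}$ if $e\subseteq T_\alpha\cup V_\alpha$, and $0$ otherwise. Let $\Psi_i(e)$ be the total value of the nodes of depth $i$ in all the trees. By (\ref{red}), $\Psi_0(e)\le2^rN$.

Suppose that the sets at depth $i$ are fixed, and choose the relabellings at that depth independently at random. Consider a node $\alpha$, with $T=T_\alpha$ and $b=b(T)$. A child has a nonzero value only if $\pi_\alpha$ maps $e\setminus T$ into the union of the $b$ buckets of that child. Its value is then $B^{|T\setminus e|}$ times the value of $\alpha$. Since $|e\setminus T|=b+|T\setminus e|$, (\ref{relabel}) shows that the expected total value of the children is at most
$$(2\sigma B)^b\cdot O(B^{-b-|T\setminus e|})\cdot B^{|T\setminus e|}=O(\sigma^r)$$
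times the value of $\alpha$. This total is never more than $(2\sigma B)^r$. Lemma~\ref{select}, with one coordinate for each $e$, finds relabellings with
$$\max_e\Psi_{i+1}(e)\le O(\sigma^r)\max_e\Psi_i(e)+r(2\sigma B)^r\log n .$$
As $N\ge\log n$, we get $\Psi_k(e)\le NJ^{O(1)}$ for every $e$. Each query that contains $e$ contributes at least $B^{-2r}$ to $\Psi_k(e)$.
\end{proof}

The next proof hashes the coordinates of a tuple separately, each by an extractor. This idea comes from Slepian--Wolf coding for arbitrary sources \cite{Z17,BZ19}.

\begin{fact}\label{FB}
For every choice of the relabellings, (B) holds with $L_2=N/J^{O(1)}$.
\end{fact}
\begin{proof}
Let $F$ be a $D$-spread family of candidates. Since $|F|\le D^r$, Lemma~\ref{labels} gives subfamilies $F_t$. Partition $F_t$ into families $F_{t,T}$ whose members contain $T$. It is enough to show that at least $|F_{t,T}|/J^{O(1)}$ queries of {\bf Tree}$(T,t)$ contain a member of $F_{t,T}$. This is clear if $b=b(T)=0$, so let $b\ge1$.

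Write each $f\setminus T$, $f\in F_{t,T}$, as a tuple in $V^b$. Every relabelling in the tree is injective on the vertices of these tuples. For a family $\Phi$ of such tuples and $I\subseteq[b]$, an {\it $I$-fibre} is a class of tuples of $\Phi$ that agree outside $I$. Call $\Phi$ {\it $(L;d_1,\ldots,d_b)$-bounded} if, for every $I$, each $I$-fibre has at most $L\prod_{i\in I}d_i$ members. Since $F$ is $D$-spread, the whole family is $(1;B^{k+2},\ldots,B^{k+2})$-bounded.

We first show how to split along one coordinate. Let $\Phi$ be $(L;d_1,\ldots,d_b)$-bounded, let $d_i\ge B^3$, and let $\pi$ be a relabelling in the tree. For $I\ni i$ and an $I$-fibre, let $w(z)$ be the number of its tuples whose $i$th coordinate is mapped to $z$ by $\pi$. The total weight is at most $W=L\prod_{j\in I}d_j$. By injectivity, the tuples counted by $w(z)$ lie in one $(I\setminus\{i\})$-fibre. So $w(z)\le W/d_i\le W/B^3$, and Lemma~\ref{buckets} applies.

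Given $s$, delete a tuple if, for some $I\ni i$, its $i$th coordinate falls in a bucket of $h_s$ that is overloaded for its $I$-fibre. On average at most a fraction $2^r\cdot2\eta=1/2$ of $\Phi$ is deleted. Fix an $s$ that deletes at most half, and partition the remaining tuples by the bucket of their $i$th coordinate. Each part is bounded with $L\sigma/\eta$ in place of $L$ and $d_i/B$ in place of $d_i$.

Now suppose that a node $\alpha$ holds an $(L;d,\ldots,d)$-bounded family inside $V_\alpha^b$, where $d\ge B^3$. Using $\pi_\alpha$, split it along the first coordinate, then split each part along the second coordinate, and so on. Different parts may use different values of $s$. Each final part is described by a sequence $(s_1,y_1,\ldots,s_b,y_b)$, and we pass it to that child. Distinct parts go to distinct children, and the vertices of a part lie in the set of its child. The parts are $(L(\sigma/\eta)^b;d/B,\ldots,d/B)$-bounded, and together they hold at least a fraction $2^{-b}$ of the family.

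Start at the root. At depth $i<k$ we have $d=B^{k+2-i}\ge B^3$, so the process reaches the leaves. They hold at least $2^{-bk}|F_{t,T}|$ tuples in total. By the bound for $I=[b]$, each leaf holds at most $(\sigma/\eta)^{bk}B^{2b}$ tuples. So at least $|F_{t,T}|/J^{O(1)}$ leaves hold a tuple.
\end{proof}

By Facts~\ref{FA} and~\ref{FB}, $L_1/L_2=J^{O(1)}$. The trees have $\poly(n)$ nodes in total, so the construction runs in polynomial time. This proves part 2 of Lemma~\ref{round} with $\Lambda=J^{O(1)}$.

\section{Lower Bound for $R$-Round Deterministic Algorithm}\label{lower}
In this section we prove the lower bound in Theorem~\ref{MAIN}. An adversary keeps many sets whose extensions to edges are still undetermined. It also adds edges that prevent one query from serving more than $r$ of these sets.

Let $C_0=(r+2)(2R+2)$. We say that $n$ is {\it large} if $\nu\ge C_0$, and {\it small} otherwise. Define
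$$\ell=\lfloor\nu/C_0\rfloor,\ \ P=m^{(r+2)\ell}\quad\mbox{for large $n$},\qquad\qquad \ell=P=1\quad\mbox{for small $n$}.$$
In both cases $\ell=\Theta(\log n/\log m)$. Counting the targets gives the lower bound $\Omega(m\ell)$. So we may assume that $m^\tau$ exceeds any given constant, and then so do $m$ and $n$. For large $n$ we have $n\ge P^{2R+2}$. Moreover, by the estimate $\sum_{i\le\ell}\binom Mi\le(3M/\ell)^\ell$ for $M\ge\ell$,
\begin{equation}\label{count}
\mbox{for large $n$, a list of $O(m^{r+1}\ell)$ sets has at most $P$ sublists of size at most $\ell$.}
\end{equation}

\subsection{Two Lemmas on Lists of Queries}
The first lemma is used in every round but the last.

\begin{lem}\label{pierce}
Let $1\le b\le a\le r$, $h\in[m]$ and $|U|\ge4rP$. Let $\cQ$ be a list of $O(h^{a/b}\ell)$ subsets of $U$. There are an $(a-b)$-set $A\subseteq U$, a family $F$ of $O(h)$ $b$-subsets of $U\setminus A$, and a set $U'\subseteq U\setminus A$ with $|U'|\ge|U|/(2P)$, such that every $Q\in\cQ$ that contains $A$ and $b$ points of $U'$ contains a member of $F$.
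\end{lem}
\begin{proof}
We may discard the sets with fewer than $a$ points. Choose $A$ uniformly, and let $F$ consist of $h$ independent uniform $b$-subsets of $U\setminus A$. Call $Q$ {\it remaining} if it contains $A$ and no member of $F$. Let $\rho=|Q|/|U|$. Then $\Pr[A\subseteq Q]\le\rho^{a-b}$. If $A\subseteq Q$ then $|Q\setminus A|\ge b|Q|/a$, so a uniform $b$-subset lies in $Q$ with probability at least $(\rho/a)^b$. Hence $Q$ remains with probability at most
$$\rho^{a-b}\exp(-h(\rho/a)^b)=O(h^{1-a/b}).$$
Fix $A$ and $F$ for which $O(h\ell)$ sets remain.

While some $b$-subset of $U\setminus A$ lies in at least $\ell$ remaining sets, add it to $F$. This takes $O(h)$ steps. For small $n$ we are done, with $U'=U\setminus A$.

Let $n$ be large. Any $\ell$ remaining sets now have fewer than $b$ common points in $U\setminus A$. By (\ref{count}), at most $rP$ points of $U\setminus A$ lie in $\ell$ or more remaining sets. Classify the other points by the remaining sets that contain them. There are at most $P$ classes, so some class $U'$ has at least $(|U|-r-rP)/P\ge|U|/(2P)\ge b$ points. A remaining set that meets $U'$ contains $U'$. We finish by adding one $b$-subset of $U'$ to $F$.
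\end{proof}

The second lemma is for the last round. It is a form of the own-subset argument for cover-free families \cite{F96}.

\begin{lem}\label{hide}
Let $b\in[r]$ and let $\cQ$ be a list of $O(m^{b+1}\ell)$ subsets of $U$. Call a $b$-set {\rm isolated} if it is the intersection of between $1$ and $\ell$ members of $\cQ$. For at least half of the $b$-subsets $f$ of $U$, either $f$ is isolated, or some $W\subseteq U\setminus f$ of size $O(m)$ meets every member of $\cQ$ that contains $f$.
\end{lem}
\begin{proof}
Let $f$ be uniform and let $W_0$ consist of $m$ independent uniform points of $U$. Let $|Q|>b$ and $\rho=|Q|/|U|$. The probability that $f\subseteq Q$ and $Q\setminus f$ misses $W_0$ is at most
$$\rho^b\exp(-\rho m/(b+1))=O(m^{-b}).$$
So we can fix $W_0$ such that, for at least half of the sets $f$, only $O(m\ell)$ members of $\cQ$ have this property.

Take such an $f$ that is not isolated. In particular, no member of $\cQ$ equals $f$. Divide the $O(m\ell)$ members into $O(m)$ groups of size at most $\ell$. Each group has a common point outside $f$. These points and $W_0\setminus f$ form $W$.
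\end{proof}

\subsection{The Adversary}
Let $\delta\le1$ be a small positive constant. We show that no algorithm with at most $q=\delta m^{1+\tau}\ell$ queries learns all the targets with $O(m)$ edges. The hidden constants do not depend on $\delta$. By the remark after (\ref{formula}), dividing $m$ by a constant then gives the theorem.

Take $t=\tau$ and the greedy choice $b_j=\lfloor1/x_j\rfloor$. By Lemma~\ref{expo} it satisfies (\ref{adm}). Put $K_j=\lceil m^{1-b_jx_j}\rceil$.

\begin{fact}\label{inv}
For $0\le j\le R-1$, the adversary can answer the first $j$ rounds so that the following holds. There are a set $E_j$ of $O(m)$ edges and $K_j$ distinct {\rm active} sets $T$ with $b(T)=b_j$. Each active set $T$ has a set $U_T\subseteq V\setminus T$ of size at least $n/(4P)^j$. Moreover,
\begin{enumerate}
\item the answers so far are those of $E_j$;
\item $T\cup f$ is a candidate for every active $T$ and every $b_j$-subset $f$ of $U_T$;
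\item a set that contains no edge of $E_j$ contains at most $r$ active sets.
\end{enumerate}
\end{fact}
\begin{proof}
For $j=0$ take $E_0=\emptyset$, the single active set $\emptyset$, and $U_\emptyset=V$. Suppose the claim holds for some $j\le R-2$. Write
$$a=b_j,\qquad b=b_{j+1}\le a,\qquad x=x_{j+1},\qquad h=\lceil m^{bx}\rceil\le m.$$
Call a query of round $j+1$ {\it open} if it contains no edge of $E_j$. Let $\cQ_T$ be the list of the open queries that contain $T$. By {\it 3}, at least half of the active sets satisfy
$$|\cQ_T|\le2rq/K_j\le2rm^{\tau+ax_j}\ell=2rm^{ax}\ell\le2rh^{a/b}\ell .$$
Call these sets {\it good}. There are two cases.

{\it Case $b=a$.} Since $m^\tau\ge2$, we have $K_{j+1}\le\lceil K_j/2\rceil$. Keep $K_{j+1}$ good sets active. For each of them, apply Lemma~\ref{pierce} to the traces of $\cQ_T$ on $U_T$. Add the edges $T\cup f$, $f\in F$, and replace $U_T$ by $U'$. Property {\it 3} is inherited.

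{\it Case $b<a$.} Choose one good set $T$. For $i=1,\ldots,K_{j+1}$, apply Lemma~\ref{pierce} to the traces of $\cQ_T$ on $U_T\setminus(A_1\cup\cdots\cup A_{i-1})$, and call the result $A_i,F_i,U_i$. The new active sets are the sets $T\cup A_i$, with $U_{T\cup A_i}=U_i$. Add the edges $T\cup A_i\cup f$, $f\in F_i$.

The sets $A_i$ use at most half of $U_T$. For large $n$ this holds because $K_{j+1}\le m$ and $|U_T|\ge P^2$. For small $n$ we have $|U_T|\ge n/4^R$, while $(b+1)x>1$ and $x+\tau/r\le x_R\le\nu$ give $K_{j+1}\le2m^x\le2nm^{-\tau/r}$. So the lemma applies each time, and $|U_i|\ge|U_T|/(4P)$.

To get {\it 3}, pick a vertex $v_i\in A_i$ for each $i$. For all $i_0<i_1<\cdots<i_b$ add the edge
$$T\cup A_{i_0}\cup\{v_{i_1},\ldots,v_{i_b}\}.$$
Any set that contains $b+1$ new active sets contains one of these edges. Since $(b+1)x>1$, their number is at most
$$K_{j+1}^{b+1}=O(m^{(b+1)(1-bx)})=O(m).$$

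In both cases Lemma~\ref{pierce} contributes $O(hK_{j+1})=O(m)$ edges. Let $E_{j+1}$ consist of $E_j$ and the new edges, and answer round $j+1$ according to $E_{j+1}$. Each new edge is the union of an old active set $T$ and an $a$-subset of the old $U_T$. By {\it 2} it was a candidate, so {\it 1} still holds.

Finally, consider the union $e$ of a new active set $T'$ and a $b$-subset of $U_{T'}$. For the same reason, $e$ was a candidate before this round. A query of this round that contains $e$ is either not open, or contains a new edge by Lemma~\ref{pierce}. So it is answered ``YES'', and {\it 2} holds.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{MAIN}]
Apply Fact~\ref{inv} with $j=R-1$, and write $b=b_{R-1}$. Define the open queries and $\cQ_T$ as above, now for round $R$. An open query contains at most $r$ active sets, and an edge contains at most $2^r$. So some active set $T$ lies in $O(m/K_{R-1})$ edges of $E_{R-1}$ and satisfies
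$$|\cQ_T|\le3rq/K_{R-1}\le3r\delta\, m^{bx_R}\ell\le3r\delta\min(m^{b+1},n^b)\,\ell .$$
The last step uses (\ref{adm}). Apply Lemma~\ref{hide} to the traces of $\cQ_T$ on $U_T$.

Call a $b$-subset $f$ of $U_T$ {\it bad} if it is isolated or if $T\cup f\in E_{R-1}$. Fewer than half of the $b$-subsets are bad. For large $n$, (\ref{count}) bounds their number by $P+O(m)$, while $|U_T|\ge P^2$. For small $n$ their number is at most
$$|\cQ_T|+O(m^{bx_{R-1}})\le\left(3r\delta+O(m^{-\tau})\right)n^b,$$
while $|U_T|\ge n/4^R$. This suffices since $\delta$ is small and $m^\tau$ is large.

Hence some $f$ that is not bad has a set $W$ as in Lemma~\ref{hide}. Pick $z\in f$ and define
$$E'=E_{R-1}\cup\{T\cup(f\setminus\{z\})\cup\{w\}\ :\ w\in W\},\qquad E''=E'\cup\{T\cup f\}.$$
These are different targets with $O(m)$ edges. By Fact~\ref{inv}, both agree with the answers in the first $R-1$ rounds. A query of round $R$ that contains $T\cup f$ is either not open or meets $W$, so it contains an edge of $E'$. Thus $E'$ and $E''$ give the same answers in all the rounds, and the algorithm fails on one of them.
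\end{proof}

\section{Two-Round Las Vegas and Deterministic Learning of Graphs}
In this section we prove Theorem~\ref{TWO}. Here $r=R=2$ and $C_0=24$. So $n$ is large, and $P\le n^{1/6}$. By the counting bound and Lemma~\ref{cff}, we may assume that $m$ is large.

\subsection{Upper Bound}
Let $n\le m^{O(1)}$. Apply part 1 of Lemma~\ref{round} to $\{\emptyset\}$ and $D=\lceil m/\log^{1/3}m\rceil$. This takes $O(D^2\log n)=O(m^2\log^{1/3}m)$ queries. The new cover has $D$-weight $O(m)$. So it consists of $O(\log^{1/3}m)$ single vertices and $O(m)$ pairs. In the second round, run step 6 of {\bf Learn} with the family $\cF_1$ of size $O(m^2)$ from Lemma~\ref{cff}. This also takes $O(m^2\log^{1/3}m)$ queries.\qed

\subsection{Lower Bound}
The count of answer patterns below follows \cite{AB18}. We hide the neighbours of several vertices at once, and we use that the second round must separate all the consistent graphs, including those outside the support of the distribution. As before, it is enough to use targets with $O(m)$ edges.

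Let $K=\lceil\log^{1/3}m\rceil$, $h=\lceil m/K\rceil$ and $q=Km^2\ell/16$. Then
$$q=\Theta(m^2\log n/\log^{2/3}m),\qquad q\le K^3h^2\ell/16\le(h^2\log n)/32 .$$
For each $i\in[K]$ draw a vertex $v_i$ and two $h$-tuples of vertices $W_i,W'_i$, all uniformly and independently. The target consists of a clique on $v_1,\ldots,v_K$ and of the edges from each $v_i$ to $W_i\cup W_i'$. If the drawn vertices are not distinct, which has probability $O(m^2/n)$, the target is empty.

Fix the random seed of the algorithm. We show that it asks more than $q$ queries with probability at least $1/3$ over the target. Averaging over the seed then proves the bound. We may assume that the first round has at most $q$ queries.

Let $\cL_i$ be the list of the first-round queries that contain $v_i$ and miss $W_i$. Since $\rho(1-\rho)^h\le1/h$ for $\rho\in[0,1]$, we have $\E[|\cL_i|]\le q/h$. So with probability at least $7/8$,
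$$|\cL_i|\le8q/h\le(h/4)\log n .$$
Fix such $v_i$ and $W_i$. Let $U_i$ be the complement of the union of the members of $\cL_i$ that miss $W'_i$. This set contains $W_i'$, and it has at most $2^{|\cL_i|}\le n^{h/4}$ possible values. Therefore
$$\Pr[|U_i|\le\sqrt n]\le n^{h/4}n^{-h/2}\le1/8 .$$
Call $i$ {\it good} if $|U_i|>\sqrt n$. Each $i$ is good with probability at least $3/4$. By Markov's inequality, with probability at least $1/3$ the drawn vertices are distinct and at least $K/2$ indices are good. Assume this event.

A first-round query that contains $v_i$ and a point of $U_i$ meets $W_i\cup W_i'$, so it is answered ``YES''. Thus $\{v_i,z\}$ is a candidate for every $z\in U_i\setminus\{v_i\}$.

Suppose that the second round has at most $q$ queries. Because of the clique, a query that contains no edge of the target contains at most one $v_i$. So for some good $i$, only $2q/K=O(m^2\ell)$ such queries contain $v_i$. Apply Lemma~\ref{hide}, with $b=1$, to their traces on $U_i\setminus\{v_i\}$. At most $P+O(m)=o(\sqrt n)$ points are isolated or adjacent to $v_i$. So some non-neighbour $z\in U_i\setminus\{v_i\}$ has a set $W$ as in the lemma. Add to the target the edges from $v_i$ to $W$. The resulting graph, with or without the edge $\{v_i,z\}$, has $O(m)$ edges and agrees with the first round. The two versions also give the same answers in the second round. This contradicts the correctness of the algorithm.\qed

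\section{Open Problems}
\begin{enumerate}
\item Theorem~\ref{MAIN} leaves a gap of $\log m$. For $n=\poly(m)$, what is the correct logarithmic factor for each $r$ and $R$?
\item Can the factor $2^{O(\sqrt{\log m\log\log m})}$ in Theorem~\ref{POLY} be reduced to $\poly(\log m)$?
\item Our running time is $n^{O(1)}$, with an exponent that depends on $r$. Can the same number of queries be achieved in time $n\cdot\poly(m,\log n)$?
\end{enumerate}

\end{document}
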